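\documentclass{scrartcl}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\xdag{x^\dagger}
\def\ydel{y^\delta}
\def\Bdag{B^\dagger}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\D{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{Computing quasisolutions via trust region problems: global convergence, uniformly in the noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kaltenbacher, Rendl and Resmerita compute quasisolutions of nonlinear inverse problems by solving a sequence of nonconvex trust region subproblems. Assuming that the Hessian of the Lagrangian is positive definite, they prove convergence from a neighborhood that shrinks with the noise level and the mesh size. We show that, under a cone condition at the exact solution, the same undamped iteration converges from a fixed residual level, at a rate independent of noise and discretization. Uniqueness of the quasisolution, positive definiteness, and termination of the outer iteration for the radius follow. Under the standard source condition with a small source element $w$, every feasible starting point is allowed. With one more trust region problem per step, global convergence holds whenever $L^2\|w\|^2+\tau^{-2}<1$, where $L$ bounds the second derivative and $\tau$ is the discrepancy constant. If $L\|w\|$ may exceed $1$, every method needs exponentially many evaluations in the worst case.
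\end{abstract}

\section{Introduction}
Let $F$ be a nonlinear operator between real Hilbert spaces $X$ and $Y$. We wish to approximate a solution $\xdag\ne0$ of
\begin{equation}\label{Fxy}
F(x)=y
\end{equation}
from data with $\|y-\ydel\|\le\delta$, $\delta>0$. Given $\rho>0$ and a finite dimensional subspace $X_n\subseteq X$ with orthogonal projection $P_n$, a quasisolution is a global solution of
\begin{equation}\label{minr}
\min_{x\in B_\rho}\ r(x)=\tfrac12\|F(x)-\ydel\|^2,\qquad B_\rho=\{x\in X_n:\|x\|^2\le\rho\}.
\end{equation}
Throughout, $F$ is twice continuously differentiable, with $\|F''\|\le L$ for some $L>0$, on an open ball $\D$ about the origin that contains $\xdag$ and $B_\rho$.

The regularizing properties of quasisolutions are established in \cite{KRR,KK}. To compute them, Kaltenbacher, Rendl and Resmerita \cite{KRR} use the iteration
\begin{equation}\label{minq}
x^{k+1}\in\operatorname*{argmin}_{x\in B_\rho}q^k(x),\qquad
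q^k(x)=r'(x^k)(x-x^k)+\tfrac12r''(x^k)(x-x^k)^2 .
\end{equation}
Each step is a possibly nonconvex trust region subproblem, which can be solved as in \cite{RW}. Their convergence theorem \cite[Proposition 3.1, Corollary 3.2]{KRR} assumes that $r''$ has a Lipschitz constant $M$ and that a minimizer $x_*$ with Lagrange multiplier $\lambda$ satisfies
\begin{equation}\label{posdef}
r''(x_*)u^2+\lambda\|u\|^2\ge a\|u\|^2\quad\mbox{for all }u\in X_n,\qquad a>0.
\end{equation}
It gives quadratic convergence if $\|x^0-x_*\|<a/(3M)$.

This neighborhood is small when \eqref{Fxy} is ill-posed. We have $a\le\sigma_n^2+\lambda+L\|F(x_*)-\ydel\|$, where $\sigma_n$ is the least singular value of $F'(x_*)$ on $X_n$, and the last two terms are $O(\delta)$ under the discrepancy principle. On a fine mesh, the starting point must therefore lie within $O(\delta)$ of $x_*$, although the regularization error is typically of order $\sqrt\delta$ or larger. Moreover, \eqref{posdef} is an assumption on the unknown minimizer.

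We obtain the following improvements.
\begin{itemize}
\item Under a cone condition at $\xdag$, which involves neither $\delta$ nor $X_n$, the quasisolution is unique and \eqref{posdef} holds. The unchanged iteration \eqref{minq} converges to it from every feasible point whose residual is below a fixed, possibly infinite, level. It does so at a fixed linear rate and finally quadratically (Theorem~\ref{thm:main}).
\item In terms of the number $\theta=L\|F(x_*)-\ydel\|/\lambda$, iteration \eqref{minq} converges from every feasible point if $\theta<1/10$, and a safeguarded version does so if $\theta<1$ (Theorem~\ref{thm:safe}). The bound $1$ cannot be raised for any efficient method, and $1/10$ cannot be raised beyond $3-2\sqrt2<0.172$ (Section~\ref{sec:ex}). In particular, \eqref{posdef} alone does not give global convergence.
\item The radius update of \cite{KRR} reaches the discrepancy level in $O(\log(1/\delta))$ steps, and all its inner iterations converge from the warm starts prescribed there (Proposition~\ref{prop:outer}).
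\end{itemize}
We treat the least squares misfit and, by a reduction, the Kullback--Leibler divergence. The arbitrary misfits on Banach spaces admitted in \cite{KRR} are not covered.

The closest subsequent results concern Gauss--Newton and Newton type methods with Ivanov constraints \cite{KP,KKP,KH}. They bring the residual down to the discrepancy level, but do not yield convergence to a minimizer of \eqref{minr}. Global minimizers of Tikhonov functionals can be computed by continuation in the regularization parameter under source conditions \cite{Ramlau,Kokurin}; the smallness condition in \cite{Ramlau} is $L\|w\|\le0.241$. Absence of spurious local minima under the finite curvature condition $\|F''(x)u^2\|\le C\|F'(x)u\|^2$ is known from \cite{CK}. A condition of this form is also the sufficient condition for \eqref{posdef} given in \cite{KRR}.

\section{A cone condition and its inheritance by quasisolutions}\label{sec:cone}
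Put $A=F'(\xdag)$ and $\Bdag=\{x\in X:\|x\|\le\|\xdag\|\}$. For $t>0$ let
\[
K_t=\{x\in\Bdag:\|A(x-\xdag)\|\le t\},\qquad
b(t)=\sup_{x,z,z'\in K_t}\|F''(x)(z-\xdag,z'-\xdag)\|,
\]
and let $K_\infty=\Bdag$. Our condition is that, for some $\eta>0$ and $H\in(0,\infty]$,
\begin{equation}\label{cone}
b(t)\le\eta t\qquad\mbox{for }0<t\le H .
\end{equation}
It only concerns directions pointing from $\xdag$ into $\Bdag$. For this reason it can come from smoothness of $\xdag$, from the structure of $F$, or from a combination of both.

\begin{proposition}\label{prop:suff}
\begin{itemize}
\item[(a)] If $\xdag=A^*w$, then \eqref{cone} holds with $\eta=2L\|w\|$ and $H=\infty$.
\end{itemize}
In each of the next two cases $b(t)=o(t)$ as $t\to0$, so that \eqref{cone} holds for every $\eta>0$ with a suitable $H$.
\begin{itemize}
\item[(b)] For some $c\in(0,1]$, all $x$ near $\xdag$ and all $u\in X$,
\[
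\|F''(x)u^2\|\le C\|u\|^{2-c}\|F'(x)u\|^c .
\]
In addition, either $c=1$ and $\xdag\perp\ker A$, or $\xdag\in\mathcal R((A^*A)^\nu)$ with $0<\nu\le\frac12$ and $2\nu+c>1$.
\item[(c)] $\xdag=A^*w$ with $w$ of any size, $A$ is injective, and $F''(\xdag)u_j^2\to0$ whenever $u_j\rightharpoonup0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $D(t)=\sup_{z\in K_t}\|z-\xdag\|$. Every $z\in\Bdag$ satisfies $\|z-\xdag\|^2\le2\la\xdag,\xdag-z\ra$. Hence, for every $w\in Y$,
\[
D(t)^2\le2\|w\|t+4\|\xdag\|\,\|\xdag-A^*w\| .
\]
This proves (a). It also shows that $D(t)\to0$ if $\xdag\perp\ker A$, which is the case in (b) and (c). If $\xdag\in\mathcal R((A^*A)^\nu)$, the interpolation inequality $\|(A^*A)^\nu u\|\le\|u\|^{1-2\nu}\|Au\|^{2\nu}$ gives $D(t)=O(t^{2\nu/(1+2\nu)})$.

A symmetric bilinear map $Q$ satisfies $Q(u,u')=2Q(\frac{u+u'}2)^2-\frac12Qu^2-\frac12Qu'^2$. As $K_t$ is convex, $b(t)$ is at most three times the supremum taken with $z=z'$.

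In case (b) we use $\|F'(x)(z-\xdag)\|\le t+b(t)$ for $x,z\in K_t$. For small $t$ this gives
\[
b(t)/t\le3CD(t)^{2-c}t^{c-1}\,(1+b(t)/t).
\]
The factor $D(t)^{2-c}t^{c-1}$ equals $D(t)$ if $c=1$, and it is $O(t^{(2\nu+c-1)/(1+2\nu)})$ under the source condition. It tends to zero and $b(t)$ is finite, so $b(t)=o(t)$.

In case (c) let $t_j\to0$ and $x_j,z_j\in K_{t_j}$. The vectors $u_j=(z_j-\xdag)/\sqrt{t_j}$ are bounded and $Au_j\to0$, so $u_j\rightharpoonup0$. Since $x_j\to\xdag$, we get $F''(x_j)u_j^2\to0$.
\end{proof}

The inequality in (b) is an infinitesimal version of the degree of nonlinearity of \cite{HS}. For $c=1$ it corresponds to the strong tangential cone condition \cite{HNS}, and it is implied by finite curvature.

\begin{assumption}\label{ass}
Let $\tau>1$ and $\eps=1-1/\tau$. Condition \eqref{cone} holds with
\[
\kappa:=360\,\eta/\eps<1 .
\]
The level $m_0\in(0,H/24]$ is such that every $x\in\Bdag$ with $\|F(x)-y\|\le2m_0$ lies in $K_H$.
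\end{assumption}

If $H=\infty$, we take $m_0=\infty$. Otherwise $m_0$ exists as soon as $x_j\in\Bdag$ and $F(x_j)\to y$ imply $x_j\to\xdag$. This holds if $F$ is weakly sequentially closed and $\xdag$ is the only solution in $\Bdag$. It also holds under the variational source condition \eqref{vsc} below.

We include the discretization error in the noise level by requiring
\begin{equation}\label{data}
\|y-\ydel\|+\|A(\xdag-P_n\xdag)\|\le\delta .
\end{equation}
A radius $\rho$ is called \emph{admissible} if
\[
0<\rho\le\|\xdag\|^2\quad\mbox{and}\quad\tau\delta\le\min_{x\in B_\rho}\|F(x)-\ydel\|\le m_0 .
\]
The upper bound on $\rho$ already follows from the bounds on the residual, because \eqref{cone} and \eqref{data} give $\|F(P_n\xdag)-\ydel\|\le(1+\eta/2)\delta<\tau\delta$.

Next we formulate the counterpart of \eqref{cone} at a stationary point $x_*$ of \eqref{minr}. Such a point has a multiplier $\lambda\ge0$ with
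\[
\la F(x_*)-\ydel,F'(x_*)u\ra+\lambda\la x_*,u\ra=0\quad(u\in X_n),\qquad\lambda(\rho-\|x_*\|^2)=0.
\]
We write $m=\|F(x_*)-\ydel\|$ and
\[
\ell(z)=F(x_*)-\ydel+F'(x_*)(z-x_*),\qquad V(z)=\|\ell(z)\|-m,
\]
as well as $|u|_*^2=\|F'(x_*)u\|^2+\lambda\|u\|^2$. For all $z\in X_n$, stationarity gives
\begin{align}
\|\ell(z)\|^2-m^2&=|z-x_*|_*^2+\lambda(\rho-\|z\|^2),\label{id1}\\
m\|\ell(z)\|\ge\la\ell(x_*),\ell(z)\ra&=m^2+\tfrac\lambda2\bigl(\|z-x_*\|^2+\rho-\|z\|^2\bigr).\label{id2}
\end{align}
Thus $V$ is convex and nonnegative on $B_\rho$, and $V(x_*)=0$. With the convex sets $\cN_v=\{z\in B_\rho:V(z)\le v\}$, the condition at $x_*$ reads
\begin{equation}\label{local}
\|F''(x)(z-x_*,z'-x_*)\|\le2\theta v\qquad\mbox{for }0<v\le v_0\mbox{ and }x,z,z'\in\cN_v .
\end{equation}
This is required for arbitrarily small $v$, also far below the noise level. It nevertheless follows from \eqref{cone}, because the gap between $B_\rho$ and $\Bdag$ leaves room to dilate small level sets.

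\begin{proposition}\label{prop:inherit}
Let Assumption~\ref{ass} and \eqref{data} hold, let $\rho$ be admissible, and let $x_*$ solve \eqref{minr}. Then
\begin{equation}\label{lambda}
\lambda(\|\xdag\|^2-\rho)\ge\eps m^2 ,
\end{equation}
and \eqref{local} holds with $\theta=\kappa/10$ and $v_0=H/6\ge m$. Every $x\in B_\rho$ with $\|F(x)-\ydel\|\le m_0$ belongs to $\cN_{v_0}$.
\end{proposition}

\begin{proof}
Write $t(x)=\|A(x-\xdag)\|$ and note that $\delta\le m\le m_0$. By Taylor's formula, $\|F(x)-y-A(x-\xdag)\|\le\eta t(x)/2$ on $K_H$. Therefore
\begin{equation}\label{tres}
t(x)\le3\max\{\delta,\|F(x)-\ydel\|\}\qquad\mbox{if }x\in\Bdag\mbox{ and }\|F(x)-\ydel\|\le m_0 .
\end{equation}
In particular $x_*\in K_{3m}$. For $z\in\Bdag$ we have
\[
\ell(z)-(y-\ydel)-A(z-\xdag)=\bigl[F(x_*)-y-F'(x_*)(x_*-\xdag)\bigr]+(F'(x_*)-A)(z-\xdag).
\]
Both terms on the right are integrals of $F''$ over the segment $[\xdag,x_*]\subseteq K_{3m}$. We apply \eqref{cone} with $t=3m$, after scaling $z-\xdag$ by $3m/t(z)$ if $t(z)>3m$. This yields
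\begin{equation}\label{lin}
\|\ell(z)-(y-\ydel)-A(z-\xdag)\|\le\tfrac32\eta\max\{3m,t(z)\},
\end{equation}
and consequently
\begin{equation}\label{tlin}
t(z)\le3\max\{m,\|\ell(z)\|\}\qquad(z\in\Bdag).
\end{equation}
By \eqref{data} and \eqref{lin},
\begin{equation}\label{lP}
\|\ell(P_n\xdag)\|\le\delta+\tfrac92\eta m\le(1-\eps/2)m .
\end{equation}
Inserting $z=P_n\xdag$ in \eqref{id2} now gives \eqref{lambda}. In particular $\lambda>0$ and $\|x_*\|^2=\rho$.

To prove \eqref{local}, note that by bilinearity
\begin{equation}\label{diff}
\|F''(x)(z-x_*,z'-x_*)\|\le4\eta t\qquad\mbox{if }x,z,z',x_*\in K_t,\quad t\le H.
\end{equation}
Let $v\le v_0$ and $x,z,z'\in\cN_v$. By \eqref{tlin} these points lie in $K_{3(m+v)}$, and $3(m+v)\le H$. If $v\ge\eps m/3$, then \eqref{diff} gives the bound $12\eta(m+v)\le48\eta v/\eps$.

If $v<\eps m/3$, put
\[
T=\sqrt{\frac{\eps m}{3v}},\qquad\tilde z=x_*+T(z-x_*),\qquad\tilde z'=x_*+T(z'-x_*).
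\]
By \eqref{id1}, $|z-x_*|_*^2\le v(2m+v)\le3mv$, so $|\tilde z-x_*|_*^2\le\eps m^2$. Since $\la x_*,z-x_*\ra\le0$, this and \eqref{lambda} imply
\[
\|\tilde z\|^2\le\rho+\eps m^2/\lambda\le\|\xdag\|^2,\qquad\|\ell(\tilde z)\|\le2m .
\]
So $\tilde z\in K_{6m}$ by \eqref{tlin}, and the same holds for $\tilde z'$, $x$ and $x_*$. From \eqref{diff} we get
\[
\|F''(x)(z-x_*,z'-x_*)\|\le24\eta m/T^2=72\eta v/\eps .
\]
In both cases \eqref{local} holds with $\theta=36\eta/\eps$.

Finally, if $x\in B_\rho$ has residual at most $m_0$, then \eqref{tres} and \eqref{lin} give $V(x)\le\delta+3m_0+\frac92\eta m_0-m\le4m_0\le v_0$.
\end{proof}

\section{Computation of the quasisolution and of the radius}
\subsection{The Newton type iteration from distant starting points}
We first record the local estimate of \cite{KRR}, with essentially their proof.

\begin{lemma}\label{lem:quad}
Let $r''$ be $M$-Lipschitz on $B_\rho$, and let $x_*$ be a stationary point with $\|x_*\|^2=\rho$ that satisfies \eqref{posdef}. If $\|x^k-x_*\|\le a/(2M)$, then every solution of \eqref{minq} satisfies $\|x^{k+1}-x_*\|\le(2M/a)\|x^k-x_*\|^2$.
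\end{lemma}

\begin{proof}
A global minimizer in \eqref{minq} has a multiplier $\mu\ge0$ such that $r''(x^k)+\mu I$ is positive semidefinite on $X_n$ \cite{Sorensen}. Subtract the first order conditions at $x^{k+1}$ and $x_*$ and test with $u=x^{k+1}-x_*$. This gives
\[
r''(x^k)u^2+\tfrac{\mu+\lambda}2\|u\|^2+\tfrac{\mu-\lambda}2(\|x^{k+1}\|^2-\rho)\le\tfrac M2\|x^k-x_*\|^2\|u\| .
\]
The third term is nonnegative by complementarity. The sum of the first two is at least $\frac12(r''(x^k)u^2+\lambda\|u\|^2)\ge\frac a4\|u\|^2$.
\end{proof}

Away from $x_*$ we measure progress by the linearized residual $\|\ell\|$.

\begin{proposition}\label{prop:contr}
Let $x_*$ be a stationary point with $\lambda>0$ that satisfies \eqref{local} with $\theta<1/10$ and $m\le v_0\le\infty$. Then \eqref{posdef} holds with $a=(1-2\theta)\lambda$. If $x^0\in\cN_{v_0}$ and each $x^{k+1}$ is any stationary point of $q^k$ on $B_\rho$, then
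\begin{equation}\label{rates}
\begin{aligned}
r(x^k)-r(x_*)&\le3\,(10\theta)^k\,(r(x^0)-r(x_*)),\\
\lambda\|x^k-x_*\|^2&\le5\,(10\theta)^k\,(r(x^0)-r(x_*)).
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Let $x=x^k\in\cN_{v_0}$. Put $e=x-x_*$, $u=x^{k+1}-x_*$, $V_+=V(x^{k+1})$ and $v=\max\{V(x),V_+\}$. We claim that
\begin{equation}\label{key}
V_+(m+V_+)\le10\theta\,v(m+v).
\end{equation}
We may assume $v>0$. Define
\begin{align*}
\xi&=F(x)-F(x_*)-F'(x)e=-\int_0^1sF''(x_*+se)e^2\,ds,\\
\zeta&=(F'(x)-F'(x_*))u=\int_0^1F''(x_*+se)(e,u)\,ds .
\end{align*}
Stationarity of $x^{k+1}$ implies $(q^k)'(x^{k+1})u\le0$, that is,
\begin{equation}\label{vi}
\la\ell(x^{k+1})+\xi+\zeta,\ F'(x_*)u+\zeta\ra\le-\la F(x)-\ydel,F''(x)(u-e,u)\ra .
\end{equation}

We do not yet know that $x^{k+1}\in\cN_{v_0}$. Let $\sigma=\max\{1,v/v_0\}$ and $\bar v=v/\sigma=\min\{v,v_0\}$. By convexity, the segment $[x_*,x]$ and the point $x_*+u/\sigma$ lie in $\cN_{\bar v}$. So \eqref{local} yields
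\[
\|\xi\|\le\theta v,\qquad\|\zeta\|\le2\theta v,\qquad\|F''(x)(u-e,u)\|\le2\theta v(1+\sigma).
\]
It also yields
\begin{equation}\label{taylor}
\|F(z)-\ydel-\ell(z)\|\le\theta V(z)\qquad(z\in\cN_{v_0}),
\end{equation}
whence $\|F(x)-\ydel\|\le(1+\theta)(m+\bar v)$. Moreover,
\[
2(m+v)-(1+\sigma)(m+\bar v)=(\sigma-1)(\bar v-m)\ge0,
\]
since either $\sigma=1$ or $\bar v=v_0\ge m$. The right side of \eqref{vi} is thus at most $4\theta(1+\theta)v(m+v)$.

On the left side, $F'(x_*)u=\ell(x^{k+1})-\ell(x_*)$ gives
\[
\la\ell(x^{k+1}),F'(x_*)u\ra\ge V_+(m+V_+).
\]
By \eqref{id1}, $\|F'(x_*)u\|\le\|\ell(x^{k+1})\|\le m+v$. The remaining terms on the left therefore have modulus at most $5\theta v(m+v)+6\theta^2v^2$. Altogether $V_+(m+V_+)\le(9\theta+10\theta^2)v(m+v)$, which proves \eqref{key}.

Since $10\theta<1$, \eqref{key} forces $v=V(x)$. Hence the iterates stay in $\cN_{v_0}$, and $V(m+V)$ is reduced by the factor $10\theta$ in each step. As $\|\ell\|^2-m^2=V(2m+V)$, it follows that
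\[
\|\ell(x^k)\|^2-m^2\le2(10\theta)^k(\|\ell(x^0)\|^2-m^2).
\]
By \eqref{taylor}, all $z\in\cN_{v_0}$ satisfy
\begin{equation}\label{equiv}
(1-\theta)^2(\|\ell(z)\|^2-m^2)\le2(r(z)-r(x_*))\le(1+\theta)^2(\|\ell(z)\|^2-m^2).
\end{equation}
Together with \eqref{id1} this gives \eqref{rates}, because $2(11/9)^2<3$ and $4(10/9)^2<5$.

It remains to prove \eqref{posdef}. Let $u=z-x_*\neq0$ with $z\in X_n$ and $\|z\|^2=\rho$. Then $|u|_*^2=V(z)(2m+V(z))$ by \eqref{id1}. Scaling as above and using $v_0\ge m$, we find
\[
m\|F''(x_*)u^2\|\le2\theta mV(z)\max\{1,V(z)/v_0\}\le2\theta|u|_*^2 .
\]
Every vector in $X_n$ that is not orthogonal to $x_*$ is a multiple of such a chord $u$. By continuity, $m\|F''(x_*)u^2\|\le2\theta|u|_*^2$ on all of $X_n$. Hence $r''(x_*)u^2+\lambda\|u\|^2\ge(1-2\theta)|u|_*^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. For all $\delta$, $\ydel$ and $X_n$ satisfying \eqref{data} and every admissible $\rho$, the following statements are true.
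\begin{itemize}
\item[(i)] Problem \eqref{minr} has exactly one solution $x_*$, and no other stationary point has residual at most $m_0$. Its multiplier satisfies $\lambda\ge\eps\delta^2/\|\xdag\|^2$, and \eqref{posdef} holds with $a=4\lambda/5$.
\item[(ii)] For every $x^0\in B_\rho$ with $\|F(x^0)-\ydel\|\le m_0$, the iterates \eqref{minq} converge to $x_*$, and
\[
r(x^k)-r(x_*)\le3\kappa^k(r(x^0)-r(x_*))\qquad(k\ge0).
\]
If $H=\infty$, this applies to every $x^0\in B_\rho$.
\item[(iii)] If $r''$ is $M$-Lipschitz, the convergence is quadratic. For small $\delta$ and $s$, the accuracy $\|x^k-x_*\|\le s$ is reached after
\[
O\bigl(\log(1/\delta)+\log\log(1/s)\bigr)
\]
subproblems. The constant depends only on $\kappa$, $\tau$, $M$, $\|\xdag\|$ and a bound for $r(x^0)$.
\end{itemize}
\end{theorem}

\begin{proof}
A minimizer $x_*$ exists by compactness. By Proposition~\ref{prop:inherit}, Proposition~\ref{prop:contr} applies to it with $10\theta=\kappa$. This gives (ii) and the bounds in (i). If $x^0$ is a stationary point of $r$ with residual at most $m_0$, the constant sequence $x^k=x^0$ is allowed in Proposition~\ref{prop:contr}, so $x^0=x_*$.

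By \eqref{rates} and the lower bound for $\lambda$, we have $\|x^k-x_*\|\le\min\{1,a/(4M)\}$ after $O(\log(1/\delta))$ steps. By Lemma~\ref{lem:quad}, $j$ further steps reduce the error at least by the factor $2^{1-2^j}$.
\end{proof}

\begin{remark}
Testing the subproblem with a feasible solution to obtain geometric decay is the idea behind \cite{KP,KKP,KH}. There the test point is an exact solution of \eqref{Fxy}, and the decay ends at the noise level. Proposition~\ref{prop:inherit} lets us test with $x_*$ and continue to the minimizer.

The tangential cone condition of \cite{KP,KKP} needs no second derivatives, but it is imposed on all pairs of points in the ball and does not follow from \eqref{cone}. For instance, let
\[
F(x_1,x_2)=(x_1,g(x_2)),\qquad g(s)=s^8(2+\sin(1/s)),\qquad\xdag=(c,0).
\]
For small $c>0$, Assumption~\ref{ass} holds with $H=\infty$ by Proposition~\ref{prop:suff}(a). However, $g$ has strict local minima with positive values that accumulate at $0$, and these violate the tangential cone condition. Each of them also produces a local minimizer of $\|F(x)-y\|^2+\alpha\|x\|^2$ for small $\alpha$. So Theorem~\ref{thm:main}(i) has no analogue for Tikhonov functionals under our hypotheses.
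\end{remark}

\begin{remark}
Iteration \eqref{minq} depends only on the function $r$, so the theorem also applies to other misfits that are squares of smooth residuals. Let $Y=L^2(\Omega)$ with $\Omega$ of finite measure, and let $F:\D\to L^\infty(\Omega)$ be $C^2$ with bounded derivatives. Suppose that all $F(x)$ and $\ydel$ take values in a fixed compact subinterval of $(0,\infty)$. The function
\[
\psi(s,t)=(s-t)\Bigl(2\int_0^1\frac{(1-\omega)\,t}{(t+\omega(s-t))^2}\,d\omega\Bigr)^{1/2}
\]
is smooth on $(0,\infty)^2$, with $\partial_s\psi>0$ and $\frac12\psi^2=s-t-t\log(s/t)$. The Kullback--Leibler misfit is therefore $\frac12\|\tilde F(x)\|^2$ with $\tilde F(x)=\psi(F(x),\ydel)$. We regard $\tilde F(\xdag)$ as exact and $0$ as noisy data.

Uniformly in $\ydel$, the quantities $\|\tilde F'(\xdag)u\|$ and $\|\tilde F(x)-\tilde F(\xdag)\|$ are comparable to $\|Au\|$ and $\|F(x)-y\|$. For $x,z,z'\in K_t$, the chain rule gives
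\[
\|\tilde F''(x)(z-\xdag,z'-\xdag)\|\le Cb(t)+CD(t)(t+b(t)).
\]
This is $o(t)$ in cases (b) and (c) of Proposition~\ref{prop:suff}. If, in addition, $F(x_j)\to y$ implies $x_j\to\xdag$ on $\Bdag$, then $\tilde F$ satisfies Assumption~\ref{ass} with $H$ and $m_0$ independent of $\ydel$.
\end{remark}

\subsection{A safeguarded iteration with optimal range of convergence}
In this subsection we only use the bound $\|F''\|\le L$. Consider the merit function
\[
\Phi(x)=\|F(x)-\ydel\|+\tfrac L2(\|x\|^2-\rho)
\]
and, with $N_k=\|F(x^k)-\ydel\|$, the convex trust region subproblem
\begin{equation}\label{safe}
\min_{z\in B_\rho}\ \|F(x^k)-\ydel+F'(x^k)(z-x^k)\|^2+LN_k\bigl(\|z\|^2+\|z-x^k\|^2\bigr).
\end{equation}
The \emph{safeguarded iteration} solves both \eqref{minq} and \eqref{safe}, and takes as $x^{k+1}$ the solution with the smaller value of $\Phi$.

The ingredients are known. The shift in $\Phi$ is the one that convexifies quadratic trust region problems \cite{HK}, combined with weak convexity of composite functions \cite{DP}. A related hidden convexity for surjective derivatives is due to Polyak \cite{Polyak}. Problem \eqref{safe} comes from the upper model of \cite{Nesterov} and the usual quadratic majorant of a norm.

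\begin{theorem}\label{thm:safe}
Let $x_*$ be a stationary point of \eqref{minr} with $\lambda>0$ and
\[
\theta:=L\|F(x_*)-\ydel\|/\lambda<1 .
\]
Then $x_*$ is the unique solution of \eqref{minr}, and \eqref{posdef} holds with $a=(1-\theta)\lambda$. For every $x^0\in B_\rho$:
\begin{itemize}
\item[(i)] If $\theta<1/10$, the iterates \eqref{minq} satisfy \eqref{rates}.
\item[(ii)] The safeguarded iterates satisfy
\[
\|x^k-x_*\|^2\le\frac{2\theta}{L(1-\theta)}\Bigl(1-\frac{(1-\theta)^2}4\Bigr)^k\|F(x^0)-\ydel\| .
\]
\end{itemize}
In both cases the convergence is quadratic if $r''$ is Lipschitz.
\end{theorem}

\begin{proof}
Since $\lambda>0$, we have $\|x_*\|^2=\rho$ and $m>0$. The bound $r''(x_*)u^2\ge-Lm\|u\|^2$ gives \eqref{posdef}. By \eqref{id2}, $\|z-x_*\|^2\le2mV(z)/\lambda$ on $B_\rho$. Thus \eqref{local} holds with $v_0=\infty$, which proves (i).

For $x\in B_\rho$ write $E=\frac L2\|x-x_*\|^2$, $S=\frac L2(\rho-\|x\|^2)$ and $\Gamma(x)=\Phi(x)-m$. From \eqref{id2} and $\|F(x)-\ydel\|\ge\|\ell(x)\|-E$ we obtain
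\begin{equation}\label{growth}
\Gamma(x)\ge\frac{1-\theta}\theta\,(E+S).
\end{equation}
As $\|F(x)-\ydel\|\ge\Phi(x)$, this shows that $x_*$ is the unique solution.

Now let $x=x^k$, $N=N_k$ and $\Gamma=\Gamma(x)$. The solution of \eqref{safe} minimizes
\[
\Psi(z)=\frac{\|F(x)-\ydel+F'(x)(z-x)\|^2}{2N}+\frac N2+\frac L2\|z-x\|^2+\frac L2(\|z\|^2-\rho)
\]
on $B_\rho$, and $\Psi\ge\Phi$ there. Take $z=x+t(x_*-x)$ with $t\in[0,1]$. The norm of the linearized residual at $z$ is at most
\[
(1-t)N+t(m+E)=N-t(\Gamma+S-E).
\]
The last two terms of $\Psi(z)$ add up to $t^2E-(1-t)S-t(1-t)E$. Consequently
\[
\Gamma(x^{k+1})\le\Psi(z)-m\le(1-t)\Gamma+2t^2E+\frac{t^2(\Gamma+S-E)^2}{2N}.
\]
By \eqref{growth},
\[
|\Gamma+S-E|\le\frac\Gamma{1-\theta},\qquad 2E\le\frac{2\theta\,\Gamma}{1-\theta}\le\frac\Gamma{2(1-\theta)^2}.
\]
Since also $\Gamma\le N$, we get $\Gamma(x^{k+1})\le(1-t+t^2(1-\theta)^{-2})\Gamma$. The choice $t=(1-\theta)^2/2$ and \eqref{growth} prove (ii).

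Quadratic convergence in case (i) follows from Lemma~\ref{lem:quad}. In case (ii), let $\hat x$ be the solution of \eqref{minq} at $x^k$. The lemma gives $\|\hat x-x_*\|=O(\|x^k-x_*\|^2)$. For large $k$ we have $\|\hat x\|^2=\rho$, because $(q^k)'(\hat x)$ tends to $r'(x_*)$, which does not vanish on $X_n$. On this sphere $\Phi$ coincides with $\|F(\cdot)-\ydel\|+\frac\lambda{2m}(\|\cdot\|^2-\rho)$. This function is $C^2$ near $x_*$ in $X_n$, and its derivative vanishes at $x_*$. Therefore
\[
\Gamma(x^{k+1})\le\Gamma(\hat x)=O(\|x^k-x_*\|^4),
\]
and \eqref{growth} completes the proof.
\end{proof}

The source condition bounds $\theta$ uniformly down to the discrepancy level.

\begin{corollary}\label{cor:source}
Let $\xdag_n\in X_n\cap\D$, $w\in Y$ and $\tau>1$ satisfy
\[
\xdag_n=P_nF'(\xdag_n)^*w,\qquad\|F(\xdag_n)-\ydel\|\le\delta,\qquad L^2\|w\|^2+\tau^{-2}<1 .
\]
For every $\rho>0$ with $\min_{B_\rho}\|F-\ydel\|\ge\tau\delta$, Theorem~\ref{thm:safe} applies with
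\[
\theta\le L\|w\|/\sqrt{1-\tau^{-2}}<1 .
\]
\end{corollary}

\begin{proof}
Put $W=\|w\|/\sqrt{1-\tau^{-2}}$ and choose $W'\in(W,1/L)$. Let $x_*$ minimize $W'\|F(x)-\ydel\|+\frac12\|x\|^2$ on $B_\rho$. Its residual is nonzero, so there are $p\in Y$, $\lambda>0$ and a multiplier $\mu\ge0$ of the constraint with
\[
x_*=P_nF'(x_*)^*p,\qquad\ydel-F(x_*)=\lambda p,\qquad\|p\|=W'/(1+\mu).
\]
The functions $\frac12\|x\|^2-\la p,F(x)\ra$ and $\frac12\|x\|^2-\la w,F(x)\ra$ are convex on $X_n\cap\D$. They are minimized by $x_*$ and $\xdag_n$, respectively. Adding the two resulting inequalities gives $\la p-w,F(x_*)-F(\xdag_n)\ra\ge0$.

With $\xi=(\ydel-F(\xdag_n))/\lambda$, this reads $\la p-w,p-\xi\ra\le0$. So $p$ lies in the ball with diameter $[w,\xi]$, and
\[
\|p\|^2\le\tfrac14(\|w+\xi\|+\|w-\xi\|)^2\le\|w\|^2+\|\xi\|^2\le\|w\|^2+\|p\|^2/\tau^2 .
\]
Hence $\|p\|\le W<W'$, which forces $\mu>0$ and $\|x_*\|^2=\rho$. Thus $x_*$ is stationary for \eqref{minr} with multiplier $\lambda$, and $\theta=L\|p\|\le LW$.
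\end{proof}

The discrete source condition follows from $\xdag=A^*w$ on sufficiently fine subspaces. Indeed, $x\mapsto P_nF'(x)^*w$ is a contraction with constant $L\|w\|$ that maps $\xdag$ to $P_n\xdag$. It has a fixed point $\xdag_n$ within distance $\|\xdag-P_n\xdag\|/(1-L\|w\|)$ of $\xdag$. As in \eqref{data}, $\delta$ then includes the discretization error.

\subsection{Newton's method for the radius}
Let $\tau<\tau_d<\bar\tau$. For a radius $\rho_l$, denote by $x_l$, $\lambda_l$ and $m_l$ the quasisolution, its multiplier and its residual norm. As long as $m_l>\bar\tau\delta$, set
\begin{equation}\label{outer}
\rho_{l+1}=\rho_l+\omega_l\frac{f_l}{\lambda_l},\qquad f_l=\tfrac12(m_l^2-\tau_d^2\delta^2),\qquad\omega_l\in[\tfrac34,2].
\end{equation}
The update in \cite[Algorithm 1]{KRR} corresponds to $\omega_l=1$. The freedom in $\omega_l$ allows for errors in the computed quotient $f_l/\lambda_l$.

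\begin{proposition}\label{prop:outer}
Let Assumption~\ref{ass} and \eqref{data} hold, let $\tau_d\sqrt{1-12\eta}\ge\tau$, and let $\rho_1$ be admissible. Then all radii in \eqref{outer} are admissible. Iteration \eqref{minq} for $\rho_{l+1}$, started at $x_l$, satisfies
\[
r(x^k)-r(x_{l+1})\le10\kappa^k\,r(x_{l+1}).
\]
For fixed $\rho_1$, the process stops after $O(\log(1/\delta))$ updates, uniformly in $X_n$, with $\tau\delta\le m_l\le\bar\tau\delta$.
\end{proposition}

\begin{proof}
Suppose that $\rho_l$ is admissible and $m_l>\bar\tau\delta$. We use the notation of Section~\ref{sec:cone} at $x_*=x_l$. For $z\in X_n$ with $\|z\|^2\le\rho_{l+1}$, inequality \eqref{id2} gives $\|\ell(z)\|\ge m_l-f_l/m_l$. Hence
\begin{equation}\label{over}
\|\ell(z)\|-6\eta m_l\ge\bigl(\tfrac12-6\eta\bigr)m_l+\frac{\tau_d^2\delta^2}{2m_l}\ge\max\bigl\{\tau\delta,\tfrac{29}{60}m_l\bigr\},
\end{equation}
where we used the inequality of arithmetic and geometric means and $\eta<1/360$. By \eqref{lP}, the point $P_n\xdag$ violates \eqref{over}. So $\rho_{l+1}<\|\xdag\|^2$.

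A minimizer $z$ for $\rho_{l+1}$ has residual at most $m_l$, so $z,x_l\in K_{3m_l}$ by \eqref{tres}. Then \eqref{diff} gives $\|F(z)-\ydel-\ell(z)\|\le6\eta m_l$, and \eqref{over} yields
\[
\max\bigl\{\tau\delta,\tfrac{29}{60}m_l\bigr\}\le m_{l+1}\le m_l .
\]
Thus $\rho_{l+1}$ is admissible. Theorem~\ref{thm:main}(ii) gives the estimate for the inner iteration, since $3((60/29)^2-1)<10$.

Next apply \eqref{equiv} and \eqref{id1} at $x_*=x_{l+1}$ with $z=x_l$, and recall that $\|x_l\|^2=\rho_l$. We obtain
\[
f_l-f_{l+1}\ge\tfrac25\lambda_{l+1}(\rho_{l+1}-\rho_l)\ge\tfrac3{10}f_l\lambda_{l+1}/\lambda_l .
\]
So $f_{l+1}/f_l+\frac3{10}\lambda_{l+1}/\lambda_l\le1$, which implies $f_{l+1}\lambda_{l+1}\le\frac56f_l\lambda_l$. While the process continues, Theorem~\ref{thm:main}(i) gives
\[
f_l\lambda_l\ge\frac{\eps(\bar\tau^2-\tau_d^2)\,\delta^4}{2\|\xdag\|^2}.
\]
Finally $f_1\lambda_1\le m_1^3\|F'(x_1)\|/(2\sqrt{\rho_1})$, where $m_1\le\|F(0)-y\|+\delta$ and $F'$ is bounded on $\Bdag$. The bound on the number of updates follows.
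\end{proof}

\subsection{The nested algorithm}
The complete method is that of \cite{KRR}, with the inner iteration run to convergence. We do not analyze a test for truncating it.
\begin{enumerate}
\item Choose an admissible $\rho_1$ and a point $x_0\in B_{\rho_1}$ with residual at most $m_0$. Set $l=1$.
\item Compute $x_l$ and $\lambda_l$ by \eqref{minq} with $\rho=\rho_l$, starting from $x_{l-1}$.
\item If $m_l\le\bar\tau\delta$, return $x_l$. Otherwise apply \eqref{outer}, increase $l$ and go to step 2.
\end{enumerate}
If $H=\infty$ and $\|F(0)-\ydel\|>\tau\delta$, one can take $x_0=0$ and any sufficiently small $\rho_1$.

\begin{corollary}
Under the assumptions of Proposition~\ref{prop:outer}, every inner iteration converges, and the method returns the unique quasisolution $x_l$ for a radius with $\tau\delta\le m_l\le\bar\tau\delta$. Suppose in addition that
\begin{equation}\label{vsc}
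2\la\xdag,\xdag-x\ra\le\beta\|x-\xdag\|^2+\varphi(\|F(x)-y\|)\qquad(x\in\Bdag)
\end{equation}
with $\beta<1$ and an increasing function $\varphi$ with $\varphi(0+)=0$. Then
\[
\|x_l-\xdag\|^2\le\varphi((\bar\tau+1)\delta)/(1-\beta).
\]
\end{corollary}

\begin{proof}
The first part is Theorem~\ref{thm:main} and Proposition~\ref{prop:outer}. For the rate we argue as in \cite[Proposition 2.4]{KRR}: since $x_l\in\Bdag$, we have $\|x_l-\xdag\|^2\le2\la\xdag,\xdag-x_l\ra$, and \eqref{vsc} applies.
\end{proof}

\section{Examples on the sharpness of the bounds}\label{sec:ex}
In both examples $\rho=1$, $Y=\R$, and $\D$ is the open ball of radius $2$ in $X=X_n$. The quasisolution is unique, and all hypotheses of the local theorem of \cite{KRR} hold.

\begin{example}[iteration \eqref{minq} can cycle for every $\theta\in(3-2\sqrt2,1)$]
Let $\theta_0=3-2\sqrt2$, so that $(1-3\theta_0)(1-\theta_0)=2\theta_0(1+\theta_0)$. Fix $\theta\in(\theta_0,1)$, and let $s>0$ be small and $\beta\in[0,\theta]$. Let $g$ be the even $C^2$ function with $g(0)=0$ whose second derivative equals $\theta_0$ on $[0,s-s^2]$, equals $-\beta$ on $[s,\infty)$, and is affine in between. On $\R^2$ let
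\[
F(x)-\ydel=s^3+1-x_2+g(x_1).
\]
We may take $L=\theta$. The point $x_*=(0,1)$ is stationary with $\lambda=m=s^3$, so Theorem~\ref{thm:safe} applies with this value of $\theta$.

Put $c=\sqrt{1-s^2}$ and $x^\pm=(\pm s,c)$. The residual at $x^+$ and its linearization evaluated at $x^-$ are
\[
N=\tfrac{1+\theta_0}2s^2+O(s^3),\qquad N'=N-2sg'(s)=\tfrac{1-3\theta_0}2s^2+O(s^3)>0 .
\]
The quadratic model built at $x^+$ has gradient $(N'g'(s)+2s\beta N,\,-N')$ at $x^-$. This equals $-\mu x^-$, with $\mu=N'/c$, exactly when
\[
\beta=\frac{N'}{2N}\Bigl(\frac1c-\frac{g'(s)}s\Bigr).
\]
The right side is continuous in $\beta$ and equals $\theta_0+O(s)$, uniformly for $\beta\in[0,\theta]$. For small $s$ the equation therefore has a solution $\beta\in[0,\theta]$, and this solution satisfies $\beta N<\mu$.

The Hessian of the model is at least $-\beta NI$, so the Lagrangian of the subproblem is strictly convex. Hence $x^-$ is its unique global solution. By symmetry, \eqref{minq} alternates between $x^+$ and $x^-$ forever.
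\end{example}

The exact threshold for \eqref{minq} thus lies in $[1/10,\,3-2\sqrt2]$. We have not determined it.

\begin{example}[no efficient method exists beyond $\theta=1$]
We use a hidden direction argument in the style of \cite{NY}. For small $\gamma,m>0$ and a unit vector $u\in\R^n$ let
\[
F_u(x)=\tfrac12\|x\|^2+\gamma\max\{\la u,x\ra-\tfrac12,0\}^3,\qquad\ydel=\tfrac12+\tfrac\gamma8+m .
\]
Here we can take $L=1+9\gamma$, and $F_u''$ is $6\gamma$-Lipschitz. The unique quasisolution is $x_*=u$, with residual $m$ and multiplier $\lambda=(1+3\gamma/4)m$. Hence $\theta\le1+9\gamma$, and \eqref{posdef} holds with $a=3\gamma m/4$ if $3\gamma m\le1$. Moreover, $\ydel=F_u(\xdag)$ for some $\xdag=su$ with $1<s<2$, and $\xdag=F_u'(\xdag)^*w$ with $0<w<1$. So also $L|w|\le1+9\gamma$.

Consider any method, possibly randomized, that evaluates the operator and its derivatives at $k$ points of $\D$ and returns a point of $\D$. Run it on $x\mapsto\frac12\|x\|^2$, and draw $u$ independently and uniformly from the unit sphere. For a unit vector $e$, the cap $\{u:\la u,e\ra\ge1/4\}$ has probability at most $\exp(-n/32)$ \cite[Lemma 2.2]{Ball}. With probability at least $1-(k+1)\exp(-n/32)$, all $k+1$ points therefore satisfy $\la u,x\ra<1/2$.

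In that event the run on $F_u$ is identical, and its output is farther than $1/2$ from $u$. A method that locates the quasisolution to within $1/2$ with probability at least $1/2$, for every $u$, thus needs
\[
k\ge\tfrac12\exp(n/32)-1
\]
evaluations. Since $\gamma$ is arbitrarily small, the bound $\theta<1$ in Theorem~\ref{thm:safe} is optimal for methods whose number of evaluations is polynomial in the dimension.
\end{example}

\end{document}
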